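# The Gap Function Revisited: One Short Argument for Absolute and Relative Gap Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gap function of an integer program records the error of its linear programming relaxation as the right-hand side varies. For nonnegative integral data with a finite optimal value, Ajayi, Thomas, and Schaefer express eleven metrics of the absolute and relative gap functions through linear programs with at most one special-ordered-set constraint. The metrics are expectations and extrema over discrete sets and hyper-rectangles, with the expectation over a hyper-rectangle approximated on a grid. In this paper, we derive all eleven from two short lemmas, under the same assumptions and quoting only linear programming duality. Two statements about infima are false as printed in the preprint version of their paper. We give counterexamples and prove that both become true when the index set of the formulation is changed. The argument also approximates the expected relative gap over a hyper-rectangle, a case that the preprint leaves open.

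**Keywords:** Gap function, value function, linear programming relaxation, superadditive duality

## 1 Introduction

An integer programming model is usually judged by how closely its linear programming relaxation bounds it. When the right-hand side is uncertain, the error of this bound becomes a function, and its average, best, and worst values all say something about the model.

The study of this function goes back to Gomory (1965), who establishes its periodicity on certain sets of right-hand sides. Hoşten and Sturmfels (2007) determine the maximum gap algebraically, and Eisenbrand and Shmonin (2008) compute it in fixed dimension. Ajayi, Thomas, and Schaefer (2022), hereafter ATS, treat expectations, suprema, and infima of both the absolute and the relative gap. Alfant et al. (2022) carry the formulations for discrete sets over to mixed-integer programs.

These formulations rest on superadditivity. Gilmore and Gomory (1966) characterize knapsack functions by superadditive inequalities. Jeroslow (1979) and Wolsey (1981) develop superadditive duality for integer programs, and Wolsey (1981) writes the dual as a finite linear program when the data are nonnegative.

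The main result of ATS is that, for nonnegative integral data with a finite optimal value, their formulations yield the eleven metrics in Table 1. To our knowledge, theirs is the only earlier proof. It obtains a parametrized duality theorem (their Theorem 4) by embedding Wolsey's dual in a larger space, and then treats nine formulations one at a time. The passage to hyper-rectangles uses separate $\epsilon$-estimates for the two gaps and a theorem of Mangasarian and Shiau (1987) on the stability of optimal solutions.

In this paper, we replace these steps by one observation. If the integer programming value is frozen at an integral right-hand side, then either gap becomes a nondecreasing Lipschitz function of the right-hand side of the relaxation. The common constraints of the formulations say exactly that a vector lies below sampled values of these frozen functions. Monotonicity then locates the extrema at the corners of unit cells, and the Lipschitz property bounds the error in the expectations. Neither Wolsey's theorem nor that of Mangasarian and Shiau is used.

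The formulations are due to ATS, as are the ideas of substituting the value function into them, comparing opposite corners of a cell, and rounding to a grid. Lemma 1 and its proof are classical. Our contribution is the common argument, together with the two corrections and the twelfth metric that it produces.

Section 2 gives the two lemmas, Section 3 treats discrete sets, and Section 4 treats hyper-rectangles. Result numbers attributed to ATS refer to their preprint. So do our corrections, which we have not checked against the journal version.

| Gap Function | RHS Set | Expectation | Supremum | Infimum | Proved in |
|---|---|---|---|---|---|
| Absolute | Discrete set | Prop. 6 | Prop. 7 | Prop. 8 | Section 3 |
| Relative | Discrete set | Prop. 14 | Prop. 15 | Prop. 16 | Section 3 |
| Absolute | Hyper-rectangle | Prop. 9, Thms. 9–10 | Prop. 12 | Prop. 13† | Section 4 |
| Relative | Hyper-rectangle | left open | Prop. 17 | Prop. 19† | Section 4 |

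Table 1: The parts of the main result of ATS. A dagger marks a statement that is false as printed and is corrected in Section 4.2.

All proofs appear in Appendices A–C.

## 2 Preliminaries and Frozen Gap Functions

A one-variable model shows the mechanism.

**Example 1.** Consider $\max\{x \mid x\le\beta,\ x\in\mathbb Z_+\}$ for $\beta\in[0,2]$. On $[1,2)$ the optimal value is $1$, so the relaxation has absolute error $\beta-1$ and relative error $1-1/\beta$. Both errors drop to zero at $\beta=2$. The two expressions, however, are nondecreasing and Lipschitz on all of $[1,2]$. Their values at the endpoints are the infima and suprema of the errors over $[1,2)$. $\square$

### 2.1 Preliminaries

Let $A$ have columns $a^1,\dots,a^n$. For $\beta\in\mathbb R^m_+$, define the value functions

$$z_{LP}(\beta)=\max\{c^Tx\mid Ax\le\beta,\ x\in\mathbb R^n_+\},\qquad z_{IP}(\beta)=\max\{c^Tx\mid Ax\le\beta,\ x\in\mathbb Z^n_+\}.$$

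Every result below assumes A1, which combines the assumptions that ATS make for their formulations.

**A1.** *The data satisfy $A\in\mathbb Z_+^{m\times n}$, $b\in\mathbb Z^m_+$, $c\in\mathbb Z^n_+$, and $z_{IP}(b)<\infty$.*

Inequalities and floors of vectors are componentwise. The sets of right-hand sides are

$$\mathcal B=\{\beta\in\mathbb R^m\mid 0\le\beta\le b\},\qquad \mathcal B^+=\{\beta\in\mathcal B\mid z_{LP}(\beta)>0\},$$

and their sets of integral points, $\widehat{\mathcal B}$ and $\widehat{\mathcal B}^+$.

By A1, $c_j=0$ whenever $a^j=0$. Hence $Q=\{v\in\mathbb R^m_+\mid A^Tv\ge c\}$ contains a large multiple of the all-ones vector. Let $\{v^k\}_{k\in\mathcal K}$ be the finitely many extreme points of $Q$. The one result that we quote is linear programming duality (see Schrijver 1986): because $Q$ is nonempty and contains no line,

$$z_{LP}(\beta)=\min_{k\in\mathcal K}\beta^Tv^k,\quad\text{for all }\beta\in\mathbb R^m_+.\tag{1}$$

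Thus $z_{LP}$ is nondecreasing, positively homogeneous, and Lipschitz. Let $M\le\max_k\|v^k\|_1$ be its least Lipschitz constant on $\mathcal B$. Lipschitz constants always refer to $\|\cdot\|_\infty$.

The function $z_{IP}$ is integer-valued and satisfies $0\le z_{IP}\le z_{LP}$, so $z_{IP}(0)=0$. Because $Ax$ is integral for integral $x$,

$$z_{IP}(\beta)=z_{IP}(\lfloor\beta\rfloor).\tag{2}$$

### 2.2 The Least Superadditive Vector

Let $\Phi(b)$ be the polyhedron of nonnegative vectors $\phi\in\mathbb R^{\widehat{\mathcal B}}$ that satisfy $\phi(0)=0$ and

$$\phi(a^j)\ge c_j,\quad\text{for all } j\text{ with }a^j\le b,\tag{3a}$$

$$\phi(q)+\phi(q')\le\phi(q+q'),\quad\text{for all }q,q'\in\widehat{\mathcal B}\text{ with }q+q'\le b.\tag{3b}$$

**Lemma 1.** *The restriction of $z_{IP}$ to $\widehat{\mathcal B}$ is the componentwise least element of $\Phi(b)$.*

In particular, $\min\{\phi(q)\mid\phi\in\Phi(b)\}=z_{IP}(q)$ for every $q\in\widehat{\mathcal B}$, which is Theorem 4 of ATS.

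### 2.3 Frozen Gap Functions

The *absolute gap function* is $\Gamma=z_{LP}-z_{IP}$ on $\mathcal B$, and the *relative gap function* is $\gamma=z_{IP}/z_{LP}$ on $\mathcal B^+$. We adopt the convention $w/0=0$, which extends $\gamma$ by zero to $\mathcal B$. From now on, $g$ denotes either of

$$g_A(u,w)=u-w,\qquad g_R(u,w)=1-w/u,$$

and $G(\beta)=g(z_{LP}(\beta),z_{IP}(\beta))$. Thus $G=\Gamma$ or $G=1-\gamma$. We need two properties of $g$.

**(P1)** For each $u\ge0$, the function $g(u,\cdot)$ is affine and nonincreasing.

**(P2)** For each $w\in\mathbb Z_+$, the function $g(\cdot,w)$ is nonnegative, nondecreasing, and $1$-Lipschitz on $[w,\infty)$.

Only (P2) for $g_R$ needs comment. If $w=0$, the function is the constant $1$. If $w\ge1$, it vanishes at $u=w$ and has derivative $w/u^2\in(0,1]$.

**Definition.** *For $q\in\widehat{\mathcal B}$, the frozen gap function is $G_q(\beta)=g(z_{LP}(\beta),z_{IP}(q))$, with domain $q\le\beta\le b$.*

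**Lemma 2.** *For each $q\in\widehat{\mathcal B}$, the function $G_q$ is nonnegative, nondecreasing, and $M$-Lipschitz. It agrees with $G$ wherever $\lfloor\beta\rfloor=q$, and $G_q(\beta)=\min_{k\in\mathcal K}g(\beta^Tv^k,z_{IP}(q))$.*

## 3 Gap Problems over a Discrete Set

Let $I\subseteq\mathcal B$ be finite and nonempty, let $\mu$ be a probability distribution on $I$, and let $s:I\to\mathcal B$ satisfy $s(\beta)\ge\beta$. Consider the following constraints on $\phi$ and $\psi\in\mathbb R^I$, which are linear by (P1):

$$\phi\in\Phi(b),\qquad \psi(\beta)\le g\big(s(\beta)^Tv^k,\ \phi(\lfloor\beta\rfloor)\big),\quad\text{for all }\beta\in I,\ k\in\mathcal K.\tag{4}$$

They give rise to three formulations:

$$\begin{aligned}
\mathrm{EXP}(I,s):&\quad\max\Big\{\textstyle\sum_{\beta\in I}\mu(\beta)\psi(\beta)\ \Big|\ (4)\Big\},\\
\mathrm{SUP}(I,s):&\quad\max\Big\{\textstyle\sum_{\beta\in I}\psi(\beta)\ \Big|\ (4),\ \mathrm{SOS1}(\psi)\Big\},\\
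\mathrm{INF}(I,s):&\quad\max\big\{t\ \big|\ (4),\ \psi(\beta)=t\text{ for all }\beta\in I\big\}.
\end{aligned}$$

We omit $s$ when it is the identity. The special-ordered-set constraint $\mathrm{SOS1}(\psi)$ allows at most one nonzero entry (Beale and Tomlin 1970). Our proof also applies if it is read as allowing at most one positive entry.

**Theorem 1.** *Let $h(\beta)=G_{\lfloor\beta\rfloor}(s(\beta))$ for $\beta\in I$, so that $h=G$ when $s$ is the identity. A vector $\psi$ satisfies (4) for some $\phi$ if and only if $\psi\le h$. The optimal values of EXP, SUP, and INF are $\sum_{\beta\in I}\mu(\beta)h(\beta)$, $\max_I h$, and $\min_I h$, respectively. Every optimal solution of EXP has $\psi(\beta)=h(\beta)$ wherever $\mu(\beta)>0$.*

The six discrete formulations of ATS are instances of these three. For $g=g_A$, $I\subseteq\widehat{\mathcal B}$, and $s$ the identity, the inequality in (4) is their constraint $\psi(\beta)\le\beta^Tv^k-\phi(\beta)$. For $g=g_R$ and $I=\widehat{\mathcal B}^+$, every $\beta^Tv^k$ is positive by (1), and the inequality is their constraint

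$$(1-\psi(\beta))\,\beta^Tv^k\ge\phi(\beta).$$

Two of their formulations are *complemented*: they use the variables $1-\psi$ and minimize one minus our objective. In their formulations (11) and (12), we let $\beta$ range over $\widehat{\mathcal B}^+$, where $\psi$ is declared.

**Corollary 1.** *The formulations below have the stated optimal values, provided that $b\ne0$ in the third row and $\mathcal B^+\ne\emptyset$ in the last three rows.*

| Name and number in ATS | $g$ | Formulation | Optimal value |
|---|---|---|---|
| EAD (3) | $g_A$ | $\mathrm{EXP}(\widehat{\mathcal B})$ | $\mathbb E_\mu[\Gamma]$ |
| SAD (4) | $g_A$ | $\mathrm{SUP}(\widehat{\mathcal B})$ | $\max_{\widehat{\mathcal B}}\Gamma$ |
| IAD (5) | $g_A$ | $\mathrm{INF}(\widehat{\mathcal B}\setminus\{0\})$ | $\min_{\widehat{\mathcal B}\setminus\{0\}}\Gamma$ |
| ERD (9) | $g_R$ | $\mathrm{EXP}(\widehat{\mathcal B}^+)$, complemented | $\mathbb E_\mu[\gamma]$ |
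| SRD (10) | $g_R$ | $\mathrm{INF}(\widehat{\mathcal B}^+)$, complemented | $\max_{\widehat{\mathcal B}^+}\gamma$ |
| IRD (11) | $g_R$ | $\mathrm{SUP}(\widehat{\mathcal B}^+)$ | $1-\min_{\widehat{\mathcal B}^+}\gamma$ |

## 4 Gap Problems over a Hyper-rectangle

### 4.1 Approximating the Expectation of Either Gap Function

For a positive integer $p$, let $\widehat{\mathcal B}_p=\mathcal B\cap\frac1p\mathbb Z^m$ and $\lfloor\beta\rfloor_p=\lfloor p\beta\rfloor/p$.

**Theorem 2.** *Let $(\phi,\psi)$ be an optimal solution of $\mathrm{EXP}(\widehat{\mathcal B}_p)$, with objective value $\delta$.*

*(I) If $\mu>0$ on $\widehat{\mathcal B}_p$, then $0\le G(\beta)-\psi(\lfloor\beta\rfloor_p)\le M/p$ for all $\beta\in\mathcal B$.*

*(II) If $\xi$ is a random vector in $\mathcal B$ and $\mu$ is the distribution of $\lfloor\xi\rfloor_p$, then $0\le\mathbb E[G(\xi)]-\delta\le M/p$.*

For $g=g_A$, this is formulation (6) of ATS, and their Proposition 9 is a case of Theorem 1. Part (I) and its expectation give their Theorem 9, and part (II) gives their Theorem 10.

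For $g=g_R$ and $\xi$ in $\mathcal B^+$, part (II) shows that $1-\delta$ is within $M/p$ of $\mathbb E[\gamma(\xi)]$. This fills the open entry of Table 1.

### 4.2 Supremum and Infimum of Either Gap Function

For $q\in\widehat{\mathcal B}$, define the opposite corner $r(q)$ by $r(q)_i=\min\{q_i+1,b_i\}$. The *diagonal* of $q$ is

$$\{(1-t)q+t\,r(q)\mid 0<t<1\}.$$

Every point of the diagonal has floor $q$, because $r(q)-q\in\{0,1\}^m$. For $D\subseteq\mathcal B$, write $\lfloor D\rfloor=\{\lfloor\beta\rfloor\mid\beta\in D\}$.

**Theorem 3.** *Suppose that $D\subseteq\mathcal B$ is nonempty and contains the diagonal of every $q\in\lfloor D\rfloor$. Then $\mathrm{SUP}(\lfloor D\rfloor,r)$ has optimal value $\sup_DG$, and $\mathrm{INF}(\lfloor D\rfloor)$ has optimal value $\inf_DG$.*

The two remaining formulations of ATS are SAH and IRH, their (8) and (12). SAH is $\mathrm{SUP}(\widehat{\mathcal B},r)$ with $g=g_A$, and IRH is $\mathrm{SUP}(\widehat{\mathcal B}^+,r)$ with $g=g_R$. For $D\subseteq\mathcal B$, let $I_D=\{q\in\widehat{\mathcal B}\mid r(q)\in D\}$.

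**Corollary 2.**

*(I) The optimal value of SAH is $\sup_{\mathcal B}\Gamma$.*

*(II) Suppose that $D=\mathcal B\setminus[0,1]^m$ is nonempty. With $g=g_A$, the optimal value of $\mathrm{INF}(I_D)$ is $\inf_D\Gamma$. If no $b_i$ equals $1$, this formulation is IAD.*

*(III) Suppose that $\mathcal B^+\neq\emptyset$. The optimal value of SRD is $\sup_{\mathcal B^+}\gamma=\max_{\widehat{\mathcal B}^+}\gamma$.*

*(IV) Suppose that $\mathcal B^+\neq\emptyset$. With $g=g_R$, the optimal value of $\mathrm{SUP}(I_{\mathcal B^+},r)$ is $1-\inf_{\mathcal B^+}\gamma$. The optimal value of IRH is $1-\inf\{\gamma(\beta)\mid\beta\in\mathcal B,\ \lfloor\beta\rfloor\in\widehat{\mathcal B}^+\}$.*

Parts (I) and (III) are Propositions 12 and 17 of ATS. Their Proposition 13 asserts that IAD computes the infimum in (II) with no condition on the $b_i$. Their Proposition 19 asserts that IRH has optimal value $1-\inf_{\mathcal B^+}\gamma$. The next examples show that both assertions need the changes made above.

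**Example 2.** Let $A=\operatorname{diag}(3,1)$, $c=(1,1)^T$, and $b=(2,1)^T$. Then $\Gamma(\beta)=\beta_1/3+\beta_2-\lfloor\beta_2\rfloor$ on $\mathcal B$. Its infimum over $\mathcal B\setminus[0,1]^2=(1,2]\times[0,1]$ is $1/3$, whereas IAD has optimal value $\Gamma((0,1)^T)=0$. $\square$

**Example 3.** In Example 1, $\mathcal B^+=(0,2]$ and $\gamma(1/2)=0$, so $1-\inf_{\mathcal B^+}\gamma=1$. IRH has optimal value $1-\inf_{[1,2]}\gamma=1/2$. $\square$

In fact, $\inf_{\mathcal B^+}\gamma=0$ whenever $\mathcal B^+\ne\emptyset$, because $tb\in\mathcal B^+$ and $z_{IP}(tb)=0$ for small $t>0$. The restricted infimum that IRH computes is therefore the more informative metric.

## 5 Conclusion

For nonnegative integral data with a finite optimal value, the gap problems of ATS amount to three objectives over a set of the form $\{\psi\mid\psi\le h\}$. The vector $h$ samples the frozen gap functions, whose monotonicity and Lipschitz continuity account for the results on hyper-rectangles. The argument applies to any other gap measure $g$ that satisfies (P1) and (P2). It does not reduce the size of the formulations, which remains exponential.

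## A Section 2 Results

**Proof of Lemma 1.** We know that $z_{IP}\ge0$ and $z_{IP}(0)=0$. The $j$th unit vector is feasible for the right-hand side $a^j$, which gives (3a). The sum of optimal solutions for $q$ and $q'$ is feasible for $q+q'$, which gives (3b). Thus $z_{IP}\in\Phi(b)$.

Now let $\phi\in\Phi(b)$, and let $x$ be an optimal integer solution for $q\in\widehat{\mathcal B}$. Write $q$ as the sum of $q-Ax$ and $x_j$ copies of each $a^j$. The summands are nonnegative and integral, so they and all partial sums lie in $\widehat{\mathcal B}$. By (3b), (3a), and nonnegativity,

$$\phi(q)\ \ge\ \phi(q-Ax)+\sum_{j:\,x_j>0}x_j\,\phi(a^j)\ \ge\ c^Tx\ =\ z_{IP}(q).\qquad\square$$

**Proof of Lemma 2.** Let $w=z_{IP}(q)\in\mathbb Z_+$. For $\beta\ge q$ and every $k$, we have $\beta^Tv^k\ge z_{LP}(\beta)\ge z_{LP}(q)\ge w$, so (P2) applies at all of these arguments. Composing $g(\cdot,w)$ with the nondecreasing, $M$-Lipschitz function $z_{LP}$ gives the first three properties. The agreement with $G$ follows from (2). The last formula follows from (1), because a nondecreasing function commutes with a finite minimum. $\square$

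## B Section 3 Results

**Proof of Theorem 1.** By Lemma 1 and (P1), the choice $\phi=z_{IP}$ maximizes all of the upper bounds in (4) simultaneously over $\Phi(b)$. For this choice, Lemma 2 shows that the least of the bounds on $\psi(\beta)$ is $h(\beta)$. Hence the feasible vectors $\psi$ are exactly those with $\psi\le h$.

The claims about EXP and INF follow at once. For SUP, recall that $h\ge0$ by Lemma 2. A vector $\psi\le h$ with at most one positive entry therefore has sum at most $\max_Ih$. Keeping one largest entry of $h$ and setting the others to zero attains this bound. $\square$

**Proof of Corollary 1.** The index sets are nonempty, since $\mathcal B^+\ne\emptyset$ implies $b\in\widehat{\mathcal B}^+$. Apply Theorem 1 with $h=\Gamma$ or $h=1-\gamma$. In the two complemented rows, subtract the optimal value from $1$. $\square$

## C Section 4 Results

**Proof of Theorem 2.** The points $\lfloor\beta\rfloor_p\le\beta$ have the same floor and differ by at most $1/p$ in each coordinate. By Lemma 2,

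$$0\le G(\beta)-G(\lfloor\beta\rfloor_p)\le M/p.\tag{5}$$

In (I), Theorem 1 gives $\psi=G$ on $\widehat{\mathcal B}_p$, so the claim is (5). In (II), Theorem 1 gives $\delta=\mathbb E[G(\lfloor\xi\rfloor_p)]$, so the claim is the expectation of (5) at $\beta=\xi$. $\square$

**Proof of Theorem 3.** Let $q\in\lfloor D\rfloor$. Every $\beta\in D$ with floor $q$ satisfies $q\le\beta\le r(q)$, so Lemma 2 gives

$$G_q(q)\ \le\ G(\beta)=G_q(\beta)\ \le\ G_q(r(q)).$$

The diagonal of $q$ consists of such points, and $G_q$ is continuous. Both bounds are therefore approached as $\beta$ tends to the ends of the diagonal. Hence

$$\inf_DG=\min_{q\in\lfloor D\rfloor}G_q(q),\qquad\sup_DG=\max_{q\in\lfloor D\rfloor}G_q(r(q)).$$

These are the two optimal values, by Theorem 1. $\square$

**Proof of Corollary 2.** For nonempty $I\subseteq\widehat{\mathcal B}$, Theorem 3 applies to $D=\{\beta\in\mathcal B\mid\lfloor\beta\rfloor\in I\}$, and $\lfloor D\rfloor=I$. Taking $I=\widehat{\mathcal B}^+$ gives the value of IRH. Taking $I=\widehat{\mathcal B}$ gives (I) and, with Theorem 1, $\sup_{\mathcal B}\gamma=\max_{\widehat{\mathcal B}}\gamma$. The function $\gamma$ is nonnegative and vanishes off $\mathcal B^+$, and $b\in\widehat{\mathcal B}^+$. Both sides may thus be restricted to $\mathcal B^+$, and (III) follows from Corollary 1.

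It remains to treat $D=\mathcal B\setminus[0,1]^m$ and $D=\mathcal B^+$. Both sets are upward closed in $\mathcal B$, so $\lfloor D\rfloor\subseteq I_D$. Conversely, let $q\in I_D$, and let $\beta=(1-t)q+t\,r(q)$ lie on its diagonal.

- If $D=\mathcal B\setminus[0,1]^m$, then some $r(q)_i\ge2$, so $q_i\ge1$ and $\beta_i>1$.
- If $D=\mathcal B^+$, then $z_{LP}(\beta)\ge t\,z_{LP}(r(q))>0$.

In both cases $\beta\in D$. Hence $\lfloor D\rfloor=I_D$, and Theorem 3 gives the first claims of (II) and (IV). Finally, in (II), $q\in I_D$ exactly when $q_i\ge1$ and $b_i\ge2$ for some $i$. If no $b_i$ equals $1$, this condition is $q\ne0$, and the formulation is IAD. $\square$
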